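# Speed Limits of Linear Neuromorphic Adaptation

Claude

*Autonomous unpublished manuscript*

### A Sharp Law for Equally Spaced One-Bit Events and a Pendulum Case Study

**Abstract.** A neuromorphic controller can regulate the amplitude of a rhythm with one signed spike per half-period, which a linear filter turns into a burst width. Lowering the filter gain reduces the residual error but slows the adaptation. In this note, we determine how far a better filter or sensor can improve this trade-off. We use the slow model of Medvedeva, Franci, and Castaños, with equally spaced events, and require accuracy to persist under sufficiently slow drift of the set point.

For a fixed range of set points, the least number of events in which a filter of order $r\le\log(1/\varepsilon)$ reaches accuracy $\varepsilon$ is $\Theta(r^2\varepsilon^{-1/r})$. Over all linear time-invariant filters, it is $\Theta(\log^2(1/\varepsilon))$. The lower bounds hold even if the sensor knows the set point. They are attained by a chain of integrators and a comparator with a ramped threshold. With the original fixed threshold, every filter needs $\Omega(\log^3(1/\varepsilon)/\log\log(1/\varepsilon))$ events, and a second-order filter achieves $O(\varepsilon^{-1/2}\log(1/\varepsilon))$. The $\log^2$ law also holds, without timescale separation, for a linearized pendulum with impulsive actuation, known damping and frequency, and uncertain gain.

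## 1 INTRODUCTION

Neuromorphic control replaces sampled measurements by sparse events [1]. Its basic benchmark is a pendulum kept swinging by bursts of torque [2]. Medvedeva, Franci, and Castaños [3] formalized this benchmark with a particularly economical adaptation loop. At each peak of the oscillation, a spike reports whether the amplitude is too small or too large. A linear time-invariant (LTI) filter converts these spikes into the width of the next burst.

The existence and stability of the underlying rhythms have been studied with hybrid and event-based methods [4]–[6]. For the adaptation loop, [3] selects a first-order filter and optimizes its gain against an interval of possible set points.

The ultimate error alone, however, does not limit the architecture: an integrator with a small gain makes it as small as desired, at the cost of a long transient. The relevant question is how many events a given accuracy $\varepsilon$ requires. An integrator uses about $1/\varepsilon$ events. Bisection uses about $\log(1/\varepsilon)$, but its step size changes with time.

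We answer this question when the events are equally spaced and accuracy must survive sufficiently slow drift. For a fixed range of set points and an unrestricted sensor, the optimum is of order $r^2\varepsilon^{-1/r}$ for filters of order $r\le\log(1/\varepsilon)$, and $\log^2(1/\varepsilon)$ overall. Without drift, the latter lower bound persists up to powers of $\log\log(1/\varepsilon)$. Our optimal design ramps the threshold of the comparator, and we prove that a fixed threshold cannot match it. We also prove that a comparator loop with bounded noise gain cannot do better than a power law.

The closest earlier results concern $\Sigma\Delta$ modulation. Stable one-bit modulators of every order were constructed in [7], exponentially accurate ones in [8], [9], and root-exponentially accurate ones for finite frames in [10]. Our optimal loop is such a modulator, and we use the standard $\ell^1$ stability criterion (see [8], [11]). Güntürk [8] showed that finite-impulse-response filters meeting this criterion need length at least quadratic in the noise-shaping order. His filters could also be used for our $\log^2$ upper bound, but the law for each $r$ requires a filter with only $r$ states. The lower bounds in [8], [12] concern that criterion or the oversampling ratio. Ours concern settling time and allow every causal encoder. Their analytic ingredient adapts the method of Borwein, Erdélyi, and Kós for series with bounded coefficients [13], [14]. See [15] for an earlier link between such series and one-bit approximation.

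## 2 ARCHITECTURE AND PROBLEM FORMULATION

### 2.1 Neuromorphic adaptation

The adaptive unit has transfer function $H(s)$ and impulse response $h(t)$. It receives spikes with signs $q_k\in\{-1,1\}$, and its output at the $k$th actuation event is the burst width $\beta_k$. As in the robust optimization of [3], we freeze the period of the rhythm.

**Assumption 1.** Actuation events occur at $kT$ and adaptation events at $kT+\tau$, $k\ge0$, where $0<\tau<T$ do not depend on the set point. The adaptive unit is initially at rest.

This assumption is in force throughout. With $h_m=h(mT-\tau)$, we have
$$\beta_k=\sum_{j<k}h_{k-j}\,q_j .$$
As in the difference inclusion of [3], $\beta_k$ is treated as a real number.

We identify a sequence $F$ with the series $\sum_kF_kz^k$, and write $\|F\|_1$ and $\|F\|_\infty$ for the norms of its coefficients. Thus $\beta=\mathsf Hq$, where $\mathsf H(z)=\sum_{m\ge1}h_mz^m$. If $H$ has order at most $r$, meaning a realization with $r$ states, then $\mathsf H$ is a ratio of polynomials of degree at most $r$. We write $r=\infty$ when the sequence $(h_m)$ is arbitrary. No stability of $H$ is assumed.

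### 2.2 Neuromorphic sensors

The *set point* $\beta_k^\star$ is the width that produces the desired amplitude. It lies in a known interval $[\underline\beta,\overline\beta]\subset(0,\infty)$. When the amplitude increases with the width, the peak sensor of [3] reduces, on the slow timescale, to
$$q_k\in\operatorname{Sgn}(\beta_k^\star-\beta_k).\tag{1}$$
Here $\operatorname{Sgn}(0)=\{-1,1\}$, with ties resolved by any fixed rule.

More generally, a *sensor* is any rule that determines $q_k$ from $k$ and $\beta_0^\star,\dots,\beta_k^\star$. It may therefore know the set point exactly and have unlimited memory. A *design* is a sensor together with an adaptive unit.

### 2.3 The settling problem

A design *settles in $N\ge1$ events with accuracy $\varepsilon$* if there is a $\nu>0$ such that
$$|\beta_k-\beta_k^\star|\le\varepsilon\qquad\text{for all }k\ge N\tag{2}$$
for every sequence of set points with $|\beta_{k+1}^\star-\beta_k^\star|\le\nu$. The designer may take $\nu$ as small as desired.

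Put
$$\Delta=\overline\beta-\underline\beta,\qquad R=\Delta/\varepsilon,\qquad \bar r=\min\{r,\log R\},$$
and assume $R\ge4$. Logarithms are natural unless indicated. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 3 LOWER BOUNDS FOR ARBITRARY SENSORS

The argument has three steps:

1. Distant set points give a bounded input with a large response. Nearby set points give a nonzero input with a uniformly small response.
2. Time invariance relates these two experiments through an identity between analytic functions.
3. The small response bounds $\mathsf H$ inside the unit disc, and this limits how fast the large response can grow.

### 3.1 Two pairs of trajectories

**Lemma 1.** *Suppose that a design settles in $N$ events with accuracy $\varepsilon$.*

*(i) There is a series $U$ with $\|U\|_\infty\le1$ such that $B=\mathsf HU$ has bounded coefficients and $B_k\ge\Delta/4$ for $k\ge N$.*

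*(ii) There is a series $D$ with $D(0)=1$, $\|D\|_\infty\le1$, and $\|\mathsf HD\|_\infty\le3\varepsilon$.*

*Proof.* Let $U$ be half the difference of the sign sequences for the constant set points $\overline\beta$ and $\underline\beta$. Then $|B_k-\Delta/2|\le\varepsilon\le\Delta/4$ for $k\ge N$.

For (ii), compare the constant set point $\underline\beta$ with one that equals $\underline\beta$ up to time $N$, rises at rate at most $\nu$ to $\underline\beta+3\varepsilon$, and stays there. By causality, the two widths agree up to time $N$. Afterwards they differ by at most $5\varepsilon$, and eventually by at least $\varepsilon$. The sign sequences are therefore distinct. Write half their difference as $\pm z^jD$ with $D(0)=1$. ∎

### 3.2 Filters of arbitrary order

For $0<a\le1/4$, let $\Omega_a$ be the disc with diameter $[-1/3,1-a]$. For a nonzero function $F$ meromorphic in the unit disc, let $m_a(F)$ be the Poisson integral of $\log|F|$ over $\partial\Omega_a$, evaluated at $1-2a$. Clearly $m_a(FG)=m_a(F)+m_a(G)$.

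**Lemma 2.** *Let $F\ne0$ have complex coefficients with $\|F\|_\infty\le K$. Then:*

*(i) $\log|F(1-2a)|\le m_a(F)\le\log(K/a)$.*

*(ii) If $|F(0)|\ge1$, then $m_a(F)\ge-(4/a)\log(4K)$.*

*(iii) For every $p\in\mathbb C$, $m_a(z-p)$ differs from $\log\max\{a,|1-p|\}$ by at most $\log4$.*

*Proof.* Item (i) follows from subharmonicity and $|F(z)|\le K/(1-|z|)$.

The closed disc with diameter $[-1/3,1]$ contains $\Omega_a$ and is described by $|1-z|^2\le2(1-|z|^2)$. Hence $G=(1-z)^2F/(4K)$ satisfies $|G|\le1$ on $\overline\Omega_a$. The Poisson kernel of $\Omega_a$ is at most $4/(3a)$ at the point $1-2a$, and at least $1/3$ at the point $0$. Since $\log|G|$ is nonpositive and subharmonic,
$$m_a(G)\ge\frac4a\log|G(0)|\ge-\frac4a\log(4K).$$
Also $m_a(F)=m_a(G)+\log(4K)-2\log(2a)\ge m_a(G)$, which proves (ii).

For (iii), let $x\in(0,1)$ be the image of $1-2a$ when $\Omega_a$ is translated and scaled to the unit disc. Put $u=1-a-p$. The Poisson–Jensen formula gives
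$$m_a(z-p)=\log\max\{|u-a|,\ |a+xu|\}.$$
This maximum is at most $a+|u|$. It is at least $a$ and at least $|u|/2$, because
$$x(a-u)+(a+xu)=(1+x)a,\qquad (u-a)+(a+xu)=(1+x)u.$$
It is thus within a factor $2$ of $\max\{a,|u|\}$, which is within a factor $2$ of $\max\{a,|1-p|\}$. ∎

**Proposition 1.** *Suppose that $|D(0)|\ge1$, $\|D\|_\infty\le K$, and $\|\mathsf HD\|_\infty\le\eta$. Put $L=\log(4K)$. If $\|U\|_\infty\le1$ and $B=\mathsf HU$ has bounded coefficients, then*
$$|B_k|\le\eta\exp\big(20L+8\sqrt{Lk}\big)\qquad\text{for all }k\ge0.$$

*Proof.* We may assume $B\ne0$. With $E=\mathsf HD$, we have the formal identity
$$BD=UE.$$
All four series have bounded coefficients, so the identity holds in the unit disc, whether or not $\mathsf H$ converges there. By Lemma 2,
$$\log|B(1-2a)|\le m_a(U)+m_a(E)-m_a(D)\le\log\frac{\eta}{a^2}+\frac{4L}a\le\log\eta+\frac{5L}a .$$
The hypotheses are invariant under $z\mapsto e^{i\phi}z$, so this bound holds on the whole circle $|z|=1-2a$. Since $1-2a\ge e^{-3a}$, Cauchy's estimate yields $|B_k|\le\eta\exp(5L/a+3ak)$. Choose $1/a=4+\sqrt{k/L}$. ∎

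For a design that settles, Lemma 1(ii) allows $K=1$ and $\eta=3\varepsilon$. Every bounded response to an input bounded by $1$ then satisfies
$$|B_k|\le C\varepsilon\,e^{10\sqrt k}.\tag{3}$$
Applying this to Lemma 1(i) at $k=N$ gives
$$N\ge c\log^2R.\tag{4}$$

### 3.3 Filters of prescribed order

**Proposition 2.** *Every design of order at most $r$, $1\le r\le\infty$, that settles in $N$ events with accuracy $\varepsilon$ satisfies*
$$N\ge c\,\bar r^{\,2}R^{1/\bar r}.$$

*Proof.* For $r>\log R$ this is (4), so assume $r\le\log R$. Take $U$, $B$, and $D$ from Lemma 1, and set
$$N'=\max\{N,4r^2\},\qquad a=\frac r{N'},\qquad b=\frac1{4r}.$$
Then $a\le b\le1/4$, and $N'\le CN$ by (4).

At the coarse scale $b$, Lemma 2 gives
$$m_b(\mathsf H)=m_b(\mathsf HD)-m_b(D)\le\log\frac{3\varepsilon}b+\frac6b\le\log(C^r\varepsilon).$$
The same bound holds for every rotation $\mathsf H(e^{i\phi}z)$.

Let $p_j$ be the finite poles of $\mathsf H$, listed with multiplicity, and define
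$$d_j(\phi)=|e^{i\phi}-p_j|,\qquad \Psi_j(\phi)=\frac{\max\{b,d_j(\phi)\}}{\max\{a,d_j(\phi)\}}.$$
By Lemma 2(iii), in passing from $m_b$ to $m_a$ each zero adds at most $\log16$, and each pole at most $\log(16\Psi_j)$. There are at most $r$ of each. Since $B=\mathsf HU$, Lemma 2(i) gives
$$\big|B\big((1-2a)e^{i\phi}\big)\big|\le\frac{C^r\varepsilon}{a}\prod_j\Psi_j(\phi).\tag{5}$$

Write $\langle\cdot\rangle$ for the average over $\phi$. The set where $d_j<t$ has normalized measure at most $t$, so
$$\big\langle\max\{a,d_j\}^{-2}\big\rangle\le\int_a^\infty2t^{-3}\,t\,dt=\frac2a .$$
Moreover,
$$\Psi_j^{2r}\le1+(b/a)^{2r}a^2\max\{a,d_j\}^{-2},\qquad 1=4rb\le4ra(b/a)^{2r}.$$
Hence $\langle\Psi_j^{2r}\rangle\le6ra(b/a)^{2r}$. By Hölder's inequality, the same bound holds for $\langle\prod_j\Psi_j^2\rangle$.

Parseval's identity and (5) now give
$$\frac{\Delta^2}{16}\,\frac{e^{-6r}}{4a}\le\sum_{k\ge N'}B_k^2(1-2a)^{2k}\le\frac{C^{2r}\varepsilon^2}{a}\Big(\frac ba\Big)^{2r}.$$
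Therefore $R^{1/r}\le Cb/a\le CN/r^2$. ∎

In particular, no tuning of a first-order unit settles in fewer than $cR$ events.

### 3.4 Constant set points

Drift was used only in Lemma 1(ii). An arithmetic argument can replace it, at the cost of logarithmic factors.

**Proposition 3.** *Suppose that (2) holds for every constant set point in $[\underline\beta,\overline\beta]$. Then, for any sensor and any $\mathsf H$,*
$$N\log^3(2N)\ge c\log^2R.$$

We use two known results.

- *Siegel's lemma* [16, Lemma 2.9.1]. A system of $m$ homogeneous linear equations in $n>m$ unknowns, with coefficients in $\{-1,0,1\}$, has a nonzero integer solution with entries bounded by $n^{m/(n-m)}$.
- *The multiplicity bound* [14]. A nonzero polynomial $P$ of degree at most $n$ with $\|P\|_\infty\le K|P(0)|$ vanishes at $1$ to order at most $C\sqrt{n(1+\log K)}$.

*Proof.* Take the sign sequences for $\overline\beta$ and $\underline\beta+\Delta/\sqrt2$, subtract from each the one for $\underline\beta$, and divide by two. Call the results $U_1$ and $U_2$. For polynomials $P_1,P_2$ of degree less than $3N$, put $F=P_1U_1+P_2U_2$. By (2),
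$$\Big|(\mathsf HF)_k-\frac\Delta2\Big(P_1(1)+\frac{P_2(1)}{\sqrt2}\Big)\Big|\le\varepsilon\big(\|P_1\|_1+\|P_2\|_1\big),\qquad k\ge4N.\tag{6}$$

Siegel's lemma, with $4N$ equations and $6N$ unknowns, provides integer polynomials, not both zero, such that $F_k=0$ for $k<4N$ and
$$\|P_1\|_1+\|P_2\|_1\le K:=(6N)^3.$$
Then $(\mathsf HF)_k=0$ for $k\le4N$. Using (6) first at $k=4N$ and then at every larger $k$, we obtain $\|\mathsf HF\|_\infty\le2K\varepsilon$.

If $F\ne0$, divide it by its lowest power of $z$. The result has integer coefficients bounded by $K$ and can serve as $D$ in Proposition 1. Since $(\mathsf HU_1)_N\ge\Delta/4$, we get $\log R\le C\sqrt{N\log(2N)}$.

If $F=0$, divide $P_1$ and $P_2$ by the largest common power $(1-z)^m$. The multiplicity bound, applied after removing a power of $z$, gives $m\le C\sqrt{N\log(2N)}$. Each division takes partial sums of coefficients. The quotients are therefore integer polynomials with total $\ell^1$ norm at most $K'=K(3N)^m$. Their values $i,j$ at $1$ are integers, not both zero, so
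$$\Big|i+\frac j{\sqrt2}\Big|=\frac{|2i^2-j^2|}{2\,|i-j/\sqrt2|}\ge\frac1{2K'}.$$
The quotients still give $F=0$. Thus (6) implies $R\le4K'^2$, and $\log R\le C\sqrt N\log^{3/2}(2N)$. ∎

## 4 OPTIMAL ADAPTATION DESIGN

We now construct a design that matches Proposition 2. No attempt is made to optimize the constants.

### 4.1 A chain of integrators

Fix an integer $r\ge1$, and put
$$\mu=\frac\varepsilon3,\qquad a=\frac1{200r},\qquad W_t(z)=\frac{1-z}{1-(1-t)z}.$$
Define
$$S=\begin{cases}1-z,&r=1,\\ (1-z)\,W_{1/8}\,W_a^{\,r-2},&r\ge2,\end{cases}\qquad \mathsf H=\mu\Big(\frac1S-1\Big).\tag{7}$$
The function $1/S$ is a polynomial of degree $r-1$ divided by $(1-z)^r$. Hence $h_k=p(k)$ for $k\ge1$, where $p$ is a polynomial of degree $r-1$ with $p(0)=\mu$. The choice $h(t)=p((t+\tau)/T)$ realizes (7) in the form
$$H(s)=\frac{\gamma_1}s+\dots+\frac{\gamma_r}{s^r}.$$

**Lemma 3.** *For every $r\ge1$, $\|S-1\|_1\le3/2$.*

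*Proof.* The case $r=1$ is immediate. For $0<t<1$, direct computation gives
$$\|W_t\|_1=2,\qquad(1-z)(W_t-1)=-tzW_t,\qquad(1-z)^2W_t'=-tW_t^2.$$
Let $m=r-2$ and $f=(1-z)^2(W_a^m-1)$. Then
$$S-1=-z-\frac z8W_{1/8}+\frac f{1-7z/8},\qquad f'=2az\sum_{i=1}^mW_a^i-maW_a^{m+1}.$$
On the unit circle, $|W_a|\le(1-a/2)^{-1}$, so $|f'|\le3ra(1-a/2)^{-r}<1/50$. Since $f(0)=0$, the Cauchy–Schwarz inequality and Parseval's identity yield
$$\|f\|_1\le\frac\pi{\sqrt6}\Big(\sum_kk^2|f_k|^2\Big)^{1/2}<\frac1{32}.$$
Therefore $\|S-1\|_1\le1+\frac14+8\|f\|_1\le\frac32$. ∎

### 4.2 A ramped threshold

Define the ramp
$$\sigma(z)=\frac1{1-z}\Big(\frac{1-z^\ell}{\ell(1-z)}\Big)^r,\qquad \ell=\Big\lceil400r\,(4\overline\beta/\mu)^{1/r}\Big\rceil.\tag{8}$$
This is a unit step passed through $r$ moving averages. Its coefficients increase by at most $1/\ell$ per event and equal $1$ for $k\ge r\ell$. We replace (1) by
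$$q_k\in\operatorname{Sgn}(\sigma_k\beta_k^\star+w_k-\beta_k),\tag{9}$$
where $w$ is comparator noise. When the amplitude is proportional to the width, (9) compares each peak with $\sigma_k$ times the desired amplitude. The constant of proportionality need not be known.

**Proposition 4.** *Suppose that $\|w\|_\infty\le\mu/20$ and that the set point drifts at rate at most $\nu=2^{-r-2}\mu/(r+1)$. Then the loop (7)–(9) satisfies*
$$|\sigma_k\beta_k^\star+w_k-\beta_k|\le2\mu\qquad\text{for all }k\ge0.$$
*In particular, $-\varepsilon\le\beta_k\le\overline\beta+\varepsilon$, and the design settles with accuracy $\varepsilon$ in $r\ell\le Cr^2(\overline\beta/\varepsilon)^{1/r}$ events.*

*Proof.* Write the threshold as $\theta=\beta_0^\star\sigma+y+w$, where $y_k=\sigma_k(\beta_k^\star-\beta_0^\star)$. We bound the three terms of $x=S\theta/\mu$.

First, $\|S/(1-z)^r\|_1\le(200r)^r$ and $\|(1-z)^r\sigma\|_\infty\le(2/\ell)^r$, so
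$$\|\beta_0^\star S\sigma\|_\infty\le\overline\beta\,(400r/\ell)^r\le\mu/4.$$
Second, $\|(1-z)y\|_\infty\le(r+1)\nu$ and $\|S/(1-z)\|_1\le2^{r-1}$, so $\|Sy\|_\infty\le\mu/8$. Third, Lemma 3 gives $\|Sw\|_\infty\le\mu/8$. Hence $\|x\|_\infty\le1/2$.

The rest is the standard $\ell^1$ argument [8]. Put $e=(\theta-\beta)/\mu$ and $v=e-q$. From (7), $Sv=x-q$, and thus
$$e=(1-S)v+x.$$
The series $1-S$ has no constant term. If $|v_j|\le1$ for all $j<k$, Lemma 3 gives $|e_k|\le2$. Since $q_k\in\operatorname{Sgn}(e_k)$, it follows that $|v_k|\le1$. Induction completes the proof. ∎

**Corollary 1.** *Under Assumption 1, let $N^\star(r,\varepsilon)$ be the least settling time, in the sense of Section 2.3, over all sensors and all adaptive units of order at most $r$. For $R\ge4$ and $1\le r\le\infty$,*
$$c\,\bar r^{\,2}R^{1/\bar r}\ \le\ N^\star(r,\varepsilon)\ \le\ C\,\frac{\overline\beta}{\Delta}\,\bar r^{\,2}R^{1/\bar r}.$$
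*In particular, $N^\star(\infty,\varepsilon)=\Theta(\log^2R)$ for a fixed range of set points.*

*Proof.* Combine Proposition 2 with Proposition 4 at order $\lceil\bar r\rceil$. ∎

### 4.3 The price of speed

Proposition 4 tolerates noise proportional to $\varepsilon$, but gives no guarantee for larger noise. Some such fragility is unavoidable.

**Proposition 5.** *Suppose that, for constant set points, the signs before event $N$ are unaffected by noise and the later ones obey $q_k\in\operatorname{Sgn}(\beta^\star+w_k-\beta_k)$. Suppose also that, for some $\kappa\ge1$,*
$$|\beta_k-\beta^\star|\le\varepsilon+\kappa\|w\|_\infty$$
*for all $k\ge N$, all $\beta^\star\in[\underline\beta,\overline\beta]$, and all bounded $w$. Then, for any $\mathsf H$,*
$$N\ge\tfrac14R^{1/\log_2(19\kappa)}.$$

*Proof.* Put $\eta_m=\varepsilon+2\sum_{k<m}|h_k|$. Prescribe arbitrary signs at times $N,\dots,N+m-1$. Comparison with the noise-free solution shows that the error at those times is at most $\eta_m$. Noise bounded by $2\eta_m$ can therefore enforce these signs.

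Take half the difference of two solutions with opposite prescriptions, and divide by $z^N$. This gives a series $D$ that begins with any desired word in $\{-1,1\}^m$ and satisfies
$$\|D\|_\infty\le1,\qquad\|\mathsf HD\|_\infty\le\varepsilon+2\kappa\eta_m\le3\kappa\eta_m.$$
By convexity, such a series exists for every word in $[-1,1]^m$.

Every word in $[-1,1]^{2m}$ is then the beginning of $D_1+2z^mD_2$ for two such series: choose $D_1$ to match the first half and $D_2$ to correct the second. Using the signs of $h_{2m},\dots,h_1$ as the word gives $\sum_{k\le2m}|h_k|\le9\kappa\eta_m$. Hence $\eta_{2m}\le19\kappa\eta_m$.

Finally, $\eta_1=\varepsilon$, and comparing the extreme set points at time $N$ gives $\Delta\le2\eta_{N+1}$. Thus $R\le2(19\kappa)^{\log_2(2N)}\le(4N)^{\log_2(19\kappa)}$. ∎

## 5 CASE STUDY: THE PEAK COMPARATOR AND THE PENDULUM

### 5.1 Slow dynamics, fixed threshold

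We return to the sensor (1) of [3]. No choice of filter allows it to reach the $\log^2$ law.

**Proposition 6.** *Suppose that $R$ exceeds an absolute constant. Every design with the sensor (1), of any order, that settles in $N$ events with accuracy $\varepsilon$ satisfies*
$$N\ge c\,\frac{\log^3R}{\log\log R}.$$

*Proof.* Let $M=\lfloor(\log R)^2/1600\rfloor$, and consider the constant set point $\overline\beta$. By (3), for $k\le M$,
$$|\beta_k|\le C\varepsilon R^{1/4}<\overline\beta.$$
Thus $q_k=1$ at these times, and $h_k=\beta_k-\beta_{k-1}$ for $1\le k\le M$. For large $R$, it follows that
$$\sum_{k\le M}|h_k|\le\zeta:=\varepsilon R^{1/2}.\tag{10}$$

Suppose that all constant set points in an interval $I$ produce the same signs before time $t$. By (10), for $t\le k<t+M$, their widths $\beta_k$ lie within $\zeta$ of the common number $\sum_{j<t}h_{k-j}q_j$. Remove from $I$ the $M$ closed intervals of radius $\zeta$ around these numbers.

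If $|I|\ge4M\zeta$, some remaining interval has length at least
$$\frac{|I|-2M\zeta}{M+1}\ge\frac{|I|}{4M}.$$
It lies entirely on one side of each removed interval. Its set points therefore produce the same signs before time $t+M$.

Starting from $[\underline\beta,\overline\beta]$, we can repeat this step $J=\lfloor\log R/(2\log(4M))\rfloor$ times. The final interval has length at least $\zeta>2\varepsilon$, yet all its set points produce the same $\beta_{JM}$. Hence $N>JM$. ∎

Nevertheless, one additional pole gives an almost quadratic improvement over the first-order unit of [3], with the same sensor.

**Proposition 7.** *With the sensor (1), there is a second-order adaptive unit that settles with accuracy $\varepsilon$ in at most $C(\overline\beta/\varepsilon)^{1/2}\log(\overline\beta/\varepsilon)$ events, with $\nu=\varepsilon/100$.*

For a fixed range of set points, Proposition 2 shows that this is optimal at order two, up to the logarithm. The proof adds a cross term to the classical energy of a relay double integrator; compare [17].

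*Proof.* In this proof, put $\mu=\varepsilon/100$, $\Lambda=\overline\beta/\mu\ge400$, and $\delta=1/(10\sqrt\Lambda)$. Take
$$h_k=\mu\Big(6+\frac{1-(1-\delta)^{k-1}}\delta\Big),$$
which is realized by an integrator and one stable real pole. With $e_k=(\beta_k^\star-\beta_k)/\mu$, the loop is
$$e^+=e-v-6q+w,\qquad v^+=(1-\delta)v+q,\qquad q\in\operatorname{Sgn}(e).$$
Here $|w|\le1$ accounts for drift, $v_0=0$, and $0<e_0\le\Lambda$. Define
$$V=qe+\tfrac12v^2+2qv-\tfrac12\delta ev.$$
Whenever $\delta|v|\le1/4$,
$$\tfrac78|e|+\tfrac14v^2-4\le V\le\tfrac98|e|+v^2+2.\tag{11}$$

Assume inductively that $V\le\Lambda$ and $\delta|v|\le1/4$, as is true initially. Then (11) gives $|v|\le2\sqrt{\Lambda+4}$, so $\delta|v^+|\le1/4$. The increment $d=v^+-v$ satisfies $3/4\le qd\le5/4$. With $q$ held fixed, the change in $V$ is
$$-\tfrac\delta2v^2-\tfrac\delta2ed+\Big[-6+qw+\tfrac12d^2+2qd+\tfrac\delta2vd+\tfrac\delta2(6q-w)v^+\Big].$$
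The bracket is at most $-6+1+\frac{25}{32}+\frac52+\frac5{32}+\frac78<0$. By (11), the change is at most $-\frac\delta3(V-2)$.

If the sign then switches, $|e^+|\le qv+7$, and $V$ changes by a further
$$2|e^+|-4qv^+\le11-2qv.$$
This can be positive only if $-7\le qv<11/2$. In that case $|e^+|\le25/2$ and $|v^+|\le8$, so $V^+\le81$ by (11). In all cases,
$$V^+-2\le\max\{(1-\delta/3)(V-2),\ 79\}.$$
This closes the induction. For $k\ge(3/\delta)\log\Lambda$, it gives $V_k\le81$, and (11) then gives $|e_k|<100$. ∎

### 5.2 Full dynamics, impulsive actuation

Fast adaptation may invalidate the timescale separation behind (1). We therefore consider a model that needs no separation: the linearized pendulum with impulsive actuation, as in [4]. Starting from rest, let
$$\ddot y+2\xi\omega_{\rm n}\dot y+\omega_{\rm n}^2y=\lambda\sum_k(-1)^k\beta_k\,\delta_{kT}(t),\qquad0<\xi<1,$$
where $\delta_{kT}$ is the Dirac delta at $kT$ and
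$$T=\frac\pi{\omega_{\rm n}\sqrt{1-\xi^2}},\qquad\tau=\frac T\pi\arccos\xi.$$
Whatever the kicks, zero crossings occur at $kT$ and extrema at $kT+\tau$. If the pendulum is at rest, we keep generating events at these instants. Thus Assumption 1 is exact.

Solving between kicks shows that the signed peaks $A_k=(-1)^ky(kT+\tau)$ obey
$$A_k=\rho A_{k-1}+g\beta_k,\qquad\rho=e^{-\xi\omega_{\rm n}T},\qquad g=\frac\lambda{\omega_{\rm n}}e^{-\xi\omega_{\rm n}\tau}.\tag{12}$$
We allow negative $\beta_k$. The factor $(-1)^k$ is the direction of motion whenever $A_{k-1}>0$.

**Assumption 2.** The parameters $\xi$ and $\omega_{\rm n}$ are known, and $g$ is an unknown constant in $[\underline g,\overline g]\subset(0,\infty)$.

The objective is $|A_k-A_k^\star|\le\varepsilon_A$ for $k\ge N$, for every such gain and every sufficiently slowly drifting reference $A_k^\star\in[\overline A/2,\overline A]$.

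**Proposition 8.** *Let Assumption 2 hold, and suppose that $R:=(1-\rho)\overline A/(6\varepsilon_A)\ge4$.*

*(i) Every design of order at most $r$ that meets the objective has $N+1\ge c\,\bar r^{\,2}R^{1/\bar r}$.*

*(ii) For every integer $r\ge1$, a unit of order $r+1$ and the sensor $q_k\in\operatorname{Sgn}(\sigma_kA_k^\star-A_k)$ meet the objective with*
$$N\le Cr^2\Big(\frac{\overline g\,\overline A}{\underline g\,\varepsilon_A}\Big)^{1/r}.$$

*Hence, for fixed plant data, the optimum over all orders is $\Theta(\log^2(\overline A/\varepsilon_A))$ as $\varepsilon_A\to0$.*

*Proof.* Fix $g$, put $\beta_k^\star=(1-\rho)A_k^\star/g$, and restrict the drift of $A_k^\star$ to at most $\varepsilon_A$ per event. By (12), $|\beta_k-\beta_k^\star|\le3\varepsilon_A/g$ for $k\ge N+1$. Proposition 2 gives (i).

For (ii), let $\mathsf H_0$ be the filter (7), and take (8), with $\varepsilon=\varepsilon_A/\overline g$ and $\overline\beta=\overline A/\underline g$. With $p$ as in Section 4.1, set
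$$h_k=p(k)-\rho\,p(k-1)+\rho\mu\,\vartheta^{k-1},\qquad\vartheta=\frac{1-\rho}{21}.\tag{13}$$
This is realized by $r$ integrators and one stable real pole. Since $p(0)=\mu$,
$$\|\mathsf H-(1-\rho z)\mathsf H_0\|_1\le\frac{\mu\vartheta}{1-\vartheta}\le\frac{(1-\rho)\mu}{20}.$$
By (12), $A/g=\mathsf H_0q-w$ with $\|w\|_\infty\le\mu/20$. Proposition 4, with set point $A_k^\star/g$, gives $|\sigma_kA_k^\star-A_k|\le2g\mu\le\varepsilon_A$. The last assertion follows by taking $r=\lceil\log(\overline A/\varepsilon_A)\rceil$. ∎

The controller can thus be tuned as follows:

1. Compute $T$, $\tau$, and $\rho$, and bound the gain $g$.
2. Choose the accuracy $\varepsilon_A$ and the number $r$ of integrators.
3. Compute the impulse response from (7) and (13).
4. Raise the threshold of the peak comparator along the ramp (8).

## 6 CONCLUSIONS AND FUTURE WORKS

For equally spaced one-bit events and accuracy that survives slow drift, we determined the optimal settling time of linear neuromorphic adaptation at every filter order, up to constants depending only on the range of set points. The $1/\varepsilon$ cost of a first-order unit can be reduced to $\log^2(1/\varepsilon)$, and no sensor or LTI filter can reduce it further. A comparator loop cannot reach this limit with a fixed threshold or with bounded noise gain.

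Several questions remain. For the fixed threshold and unrestricted order, Propositions 6 and 7 leave a wide gap. Without drift, we do not know whether the logarithmic loss in Proposition 3 is necessary. Finally, our results do not cover amplitude-dependent event times, as in the nonlinear pendulum, where timing carries information beyond the sign of each spike.
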